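\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}
\newcommand{\G}{\mathscr G}
\newcommand{\bp}[1]{\mathbb P\left(#1\right)}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A swapping proof of the Hoffmann-J{\o}rgensen inequality]
{A swapping proof of the Hoffmann-J{\o}rgensen inequality in strongly
left-invariant metric semigroups, with a base point correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Khare and Rajaratnam [\textit{Ann.\ Probab.}\ 2017] stated a general
Hoffmann-J{\o}rgensen inequality for the maximal distance of a random
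walk, started at $z_0$, from a point $z_1$. Khare [arXiv:2307.03125]
extended it to separable semigroups with a strongly left- or
right-invariant metric. We give a short proof in the latter setting, with
the product understood to be Borel measurable. Successive pieces of the
walk are swapped into independent copies of it, and the whole bound is
read off from one inclusion of events. This replaces the nested sums and
the induction over levels in the earlier proof, and gives a slightly
better bound.

The printed statement needs a correction: we show that it can fail for
$z_0\neq z_1$, even on the real line. We prove it unchanged whenever
$d(z_0,z_1)$ is at most the largest of its levels $t_i$, in particular
whenever $z_0=z_1$. For arbitrary $z_0,z_1$ we prove it with the threshold
raised by $\max\{0,d(z_0,z_1)-t_1\}$, an amount that cannot be reduced in
general.
\end{abstract}

\maketitle

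\section{Introduction: random walks in strongly left-invariant metric
semigroups}

The purpose of this note is to simplify the proof of the main result of
Khare's paper~\cite[Theorem~2.6]{Kh}, a Hoffmann-J{\o}rgensen inequality
for products of independent random variables. We first recall its setting.

\begin{definition}[\cite{Kh}]
A metric $d$ on a semigroup $\G$ is \textit{left-invariant} if
$d(ca,cb)=d(a,b)$ for all $a,b,c\in\G$. It is \textit{strongly
left-invariant} if in addition
\begin{equation}\label{Estrong}
d(a,ab)=d(b,b^2),\qquad\forall a,b\in\G.
\end{equation}
It is \textit{strongly right-invariant} if it is strongly left-invariant
for the opposite product $(a,b)\mapsto ba$.
\end{definition}

\begin{remark}
We use only~\eqref{Estrong}, which says that the distance covered by an
increment $b$ does not depend on the starting point. It holds for a
left-invariant metric on a monoid, where both sides equal $d(e,b)$. It
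also holds for a metric invariant on both sides, where
$d(a,ab)=d(ab,ab^2)=d(b,b^2)$. So the setting covers Banach spaces, the
metric semigroups of~\cite{KR}, and Lie groups with a left-invariant
Riemannian distance.

Throughout, $\G$ is separable and its product is Borel measurable. This
convention, tacit in~\cite{Kh}, ensures that products of random variables
are random variables. In the three examples just listed the product is
continuous.
\end{remark}

Here is the idea of the proof. A walk that travels far without large jumps
contains $K$ consecutive pieces, each with a large displacement. Hand
these pieces to $K$ independent walks, one to each. Then all $K$ walks
must leave a ball, which accounts for the product of tail probabilities in
the inequality. If the receiving walks had not left their balls earlier,
then they leave \textit{in order}, which accounts for the factorials.

Section~\ref{Shj} states and proves the inequality. Section~\ref{Sbase}
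shows that the statement in~\cite{Kh,KR} is false for some choices of its
two base points, so that a correction to it is unavoidable.

\section{The Hoffmann-J{\o}rgensen inequality via swapping}\label{Shj}

\subsection{The inequality and its predecessors}

Let $X_1,\dots,X_n$ be independent random variables in a separable Banach
space, and put $U_n=\max_j\|X_1+\dots+X_j\|$ and $M_n=\max_j\|X_j\|$. For
$s,t>0$, the classical inequality of Kahane~\cite{Kah} and
Hoffmann-J{\o}rgensen~\cite{HJ}, in the form
of~\cite[Proposition~6.7]{LT}, reads
\[
\bp{U_n>3t+s}\leq\bp{U_n>t}^2+\bp{M_n>s}.
\]
Johnson and Schechtman~\cite{JS} iterated it to get higher powers, and
Klass and Nowicki~\cite{KN} gained a factorial for nonnegative or
symmetric summands. For general summands, Hitczenko and
Montgomery-Smith~\cite[Theorem~1]{HM} proved that for every integer
$K\geq1$,
\[
\bp{U_n>2Kt+(K-1)s}\leq\frac1{K!}
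\left(\frac{\bp{U_n>t}}{\bp{U_n\leq t}}\right)^K+\bp{M_n>s}.
\]
The inequality of~\cite{Kh,KR} combines both displays and allows several
levels $t$. It involves the following data.

\begin{definition}\label{Ddata}
Let $(\G,d)$ be a separable strongly left-invariant metric semigroup, let
$z_0,z_1\in\G$, and let $X_1,\dots,X_n$ be independent $\G$-valued random
variables. Put $W_0:=z_0$ and
\[
W_j:=z_0X_1\cdots X_j,\qquad Y_j:=d(z_0,z_0X_j)=d(W_{j-1},W_j),
\]
\[
U_n:=\max_{1\leq j\leq n}d(z_1,W_j),\qquad M_n:=\max_{1\leq j\leq n}Y_j.
\]
Fix $t_1,\dots,t_k,s\in[0,\infty)$ and positive integers $n_1,\dots,n_k$
with $K:=\sum_i n_i\leq n+1$. Let $R$ be the sum of the $K-1$ largest of
$Y_1,\dots,Y_n$, and put
\[
p_i:=\bp{U_n>t_i},\qquad q_i:=1-p_i,\qquad
\zeta:=(2n_1-1)t_1+2\sum_{i=2}^k n_it_i.
\]
Finally, with $\delta_{i1}$ the Kronecker delta and $0^0:=1$, put
\[
I_0:=\Big\{1\leq i\leq k: q_i^{n_i-\delta_{i1}}\leq\frac1{n_i!}\Big\},
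\qquad
B:=\prod_{i=1}^k p_i^{n_i}\prod_{i\notin I_0}
\frac1{n_i!\,q_i^{n_i-\delta_{i1}}}.
\]
Note that $q_i>0$ for $i\notin I_0$.
\end{definition}

In this notation, \cite[Theorem~2.6]{Kh} (and \cite[Theorem~A]{KR} for
bi-invariant $d$) asserts that
\begin{equation}\label{Ehj}
\bp{U_n>\zeta+(K-1)s}\leq B+\bp{R>(K-1)s}.
\end{equation}
It also asserts the weaker version whose last term is $\bp{M_n>s}$. That
version follows from $R\leq(K-1)M_n$, and we do not list it separately.
Here is what we prove.

\begin{theorem}\label{Tmain}
Let $(\G,d)$ be a separable strongly left-invariant metric semigroup with
Borel measurable product. With the data of Definition~\ref{Ddata}, put
$\Delta:=\max\{0,d(z_0,z_1)-t_1\}$. Then for every
$J\subseteq\{i:q_i>0\}$,
\begin{equation}\label{Emain}
\bp{U_n>\zeta+\Delta+R}\leq
\prod_{i=1}^k p_i^{n_i}\prod_{i\in J}\frac1{n_i!\,q_i^{n_i-1}}.
\end{equation}
In particular,
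\begin{equation}\label{Ecorrected}
\bp{U_n>\zeta+\Delta+(K-1)s}\leq B+\bp{R>(K-1)s}.
\end{equation}
\end{theorem}

If $z_0=z_1$, as in the Banach space results above, then $\Delta=0$
and~\eqref{Ecorrected} is exactly~\eqref{Ehj}. In general $\Delta$ can be
neither removed nor reduced; see Proposition~\ref{Pcounter}. The
bound~\eqref{Emain} has the exponent $n_i-1$ at every level, whereas $B$
has it only at the first. This symmetry gives~\eqref{Ehj} in two further
situations.

\begin{cor}\label{Cprinted}
In the setting of Theorem~\ref{Tmain}, inequality~\eqref{Ehj} holds:
\begin{enumerate}
\item as it stands, if $d(z_0,z_1)\leq\max_i t_i$;
\item for all $z_0,z_1$, if $U_n$ is replaced everywhere (including in
$p_i,q_i,I_0,B$) by $\max_{0\leq j\leq n}d(z_1,W_j)$.
\end{enumerate}
\end{cor}

\begin{remark}
Applying these results to the opposite semigroup gives their strongly
right-invariant versions. There $W_j=X_j\cdots X_1z_0$ and
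$Y_j=d(z_0,X_jz_0)$, as in~\cite[Remark~2.11]{Kh}.
\end{remark}

\subsection{Relation to earlier arguments}

The proof in~\cite{Kh} adapts the six-step proof in~\cite{KR}, which
builds on~\cite{HM}. Its first two steps cut the path at stopping times.
The other four expand a probability as a $K$-fold sum over the values of
these times, estimate partial sums of the factors in two different ways,
insert each estimate into the nested sums, and induct over the levels,
with a separate computation for the first level.

Step~1 below uses the stopping times of~\cite{KR}, and is a compressed
form of their first two steps. The use of $R$ in place of $(K-1)M_n$ goes
back to~\cite{KN} and to a suggestion of Rudelson (see~\cite{KR}). Steps~2
and~3 replace all the remaining computations by a coupling. Two of its
ingredients already appear within the computation in~\cite{HM}: a walk
that has stayed in a ball is forced out by a large displacement, and a
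factorial arises from counting orderings.

The principle behind Step~2, that adaptively chosen swaps between
independent copies preserve their joint law, is also known. For two
percolation configurations it is a lemma of Gladkov and Zimin~\cite{GZ};
see~\cite[Lemma~3.1]{Gl}. Replacing coordinates by independent copies is
likewise familiar from proofs of the van den Berg--Kesten
inequality~\cite{BK}. We also mention that Klass and Nowicki~\cite{KN2}
proved an optimal Poisson bound for the number of disjoint intervals on
which a single event recurs. None of these results is assumed below. The
contribution here is to use swapping to put independent exit times in
increasing order.

\subsection{The proofs}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Split $\{1,\dots,K\}$ into consecutive \textit{blocks} of sizes
$n_1,\dots,n_k$, and put $u_l:=t_i$ for $l$ in block $i$. Thus
$\zeta=u_1+2u_2+\dots+2u_K$.

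\smallskip\noindent\textbf{Step 1: Cutting the path.}
With $\min\emptyset:=\infty$, put $\tau_0:=0$ and
\begin{align*}
\tau_1&:=\min\{1\leq j\leq n: d(z_1,W_j)>u_1\},\\
\tau_l&:=\min\{\tau_{l-1}<j\leq n: d(W_{\tau_{l-1}},W_j)>2u_l\},
\qquad 2\leq l\leq K.
\end{align*}
Let $A:=\{\tau_K\leq n\}$, and suppose that $A$ fails. Given
$1\leq j\leq n$, take $0\leq m\leq K-1$ with $\tau_m\leq j<\tau_{m+1}$. If
$m=0$ then $d(z_1,W_j)\leq u_1\leq\zeta$. Otherwise apply the triangle
inequality along
\[
z_1,\ W_{\tau_1-1},\ W_{\tau_1},\ \dots,\ W_{\tau_m-1},\ W_{\tau_m},\ W_j.
\]
The first distance is at most $\max\{u_1,d(z_1,z_0)\}=u_1+\Delta$, so
\[
d(z_1,W_j)\leq u_1+\Delta+\sum_{l=1}^m(Y_{\tau_l}+2u_{l+1})
\leq\zeta+\Delta+R.
\]
Hence the left side of~\eqref{Emain} is at most $\bp{A}$.

\smallskip\noindent\textbf{Step 2: Swapping.}
Enlarging the probability space, form a $K\times n$ array whose first row
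is $(X_1,\dots,X_n)$ and whose other rows are independent copies of it.
Make a new array by the following rule:
\begin{center}
\textit{for $2\leq l\leq K$, swap rows $1$ and $l$ in the columns $j$ with
$\tau_{l-1}<j\leq\tau_l$.}
\end{center}
The new array has the same law as the old one. Indeed, condition on the
first $j-1$ old columns. They determine the first $j-1$ new columns. They
also determine which swap, if any, is made in column $j$, because the
$\tau_l$ are stopping times. The old column $j$ is independent of them and
has i.i.d.\ entries, so this swap does not change its conditional law.
Thus each new column is independent of the preceding new columns and has
the law of the corresponding old column.

The \textit{walk} of a row $(x_1,\dots,x_n)$ is
$(z_0x_1\cdots x_j)_{1\leq j\leq n}$. Let $T_l\in\{1,\dots,n,\infty\}$ be
the first time at which the walk of the new row $l$ is at distance more
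than $u_l$ from $z_1$. Then $T_1,\dots,T_K$ are independent, and those in
block $i$ are identically distributed with $\bp{T_l\leq n}=p_i$.

\smallskip\noindent\textbf{Step 3: Ordering the exits.}
For $l\geq2$, let $Q_l$ be the event that the walk of the \textit{old} row
$l$ stays within distance $u_l$ of $z_1$. We make two observations.
\begin{itemize}
\item \textit{On $A$, we have $T_l\leq\tau_l\leq n$ for every $l$.}
The new row $l$ has the entries $X_j$ for $\tau_{l-1}<j\leq\tau_l$. For
$l=1$ this gives $T_1=\tau_1$. For $l\geq2$, by~\eqref{Estrong}, the
positions of its walk at times $\tau_{l-1}$ and $\tau_l$ are at distance
$d(W_{\tau_{l-1}},W_{\tau_l})>2u_l$. So one of them is farther than $u_l$
from $z_1$.

\item \textit{On $A\cap Q_l$, we have $T_l>\tau_{l-1}$, and so
$T_l>T_{l-1}$.} This is because the old and new rows $l$ agree up to
column $\tau_{l-1}$.
\end{itemize}
Let $L$ be the union of the blocks $i\in J$, each with its first element
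removed. Then $1\notin L$, and the two observations give
\begin{equation}\label{Einclusion}
A\cap\bigcap_{l\in L}Q_l\ \subseteq\
\{T_1,\dots,T_K\leq n\}\cap\bigcap_{l\in L}\{T_{l-1}<T_l\}.
\end{equation}
The events on the left depend on different old rows, so they are
independent. On the right, the $T_l$ in each block $i\in J$ must come in
one specified strict order, out of $n_i!$ that are mutually exclusive and,
by symmetry, equally likely. Taking probabilities,
\[
\bp{A}\prod_{i\in J}q_i^{n_i-1}\leq
\prod_{i=1}^k p_i^{n_i}\prod_{i\in J}\frac1{n_i!}.
\]
This proves~\eqref{Emain}. For $J=\{1,\dots,k\}\setminus I_0$, the right
side of~\eqref{Emain} is at most $B$, since $q_i\leq1$. Splitting
according to whether $R\leq(K-1)s$ now gives~\eqref{Ecorrected}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cprinted}]
Put $t_*:=\max_i t_i$, and first suppose $d(z_0,z_1)\leq t_*$. The right
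side of~\eqref{Emain} does not depend on the order in which the pairs
$(n_i,t_i)$ are listed. Listing a pair with $t_i=t_*$ first turns $\Delta$
into $0$, and $\zeta$ into $2\sum_i n_it_i-t_*\leq\zeta$. So, in the
original labelling, \eqref{Emain} holds without $\Delta$ for every
$J\subseteq\{i:q_i>0\}$. Taking $J$ to be the complement of $I_0$ and
splitting on $R$ as before gives~(1).

Now include $j=0$ in the maximum. If $d(z_0,z_1)\leq t_*$, then the event
$\{U_n>\zeta+R\}$ is unchanged, because $t_*\leq\zeta$. The $p_i$ can only
increase and the $q_i$ can only decrease. So~\eqref{Emain} without
$\Delta$ remains true for the new quantities, and~\eqref{Ehj} follows in
the same way. If $d(z_0,z_1)>t_*$, then all the new $p_i$ equal $1$, so
$B=1$ and~\eqref{Ehj} is trivial. This proves~(2).
\end{proof}

\section{The base points: a counterexample to the uncorrected
statement}\label{Sbase}

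It remains to explain why the term $\Delta$ is present. Step~2 of the
proof in~\cite{KR}, on which~\cite{Kh} relies, bounds
$d(z_1,W_{\tau_1-1})$ by $t_1$. This is valid when $\tau_1\geq2$. When
$\tau_1=1$, however, the distance is $d(z_1,z_0)$, about which nothing has
been assumed. The next result shows that no other proof can avoid this
difficulty.

\begin{prop}\label{Pcounter}
Let $D>t\geq0$. Take $\G=(\mathbb R,+)$ with its usual metric, and
\[
z_0=D,\quad z_1=0,\quad n=k=2,\quad n_1=n_2=1,\quad t_1=t_2=t,\quad s=D+t,
\]
so that $\Delta=D-t$. There are independent $X_1,X_2$ for
which~\eqref{Ecorrected} fails whenever $\Delta$ is replaced by a number
$\Delta'\in[0,\Delta)$. In particular, \eqref{Ehj} fails.
\end{prop}

\begin{proof}
Let $X_1=\pm s$ with probability $1/2$ each, and let $X_2=2t$. Then
$(W_1,W_2)$ is either $(-t,t)$ or $(2D+t,2D+3t)$. Since $\zeta=3t$, the
variable $U_2$ takes the values $t$ and $2D+3t=\zeta+\Delta+s$ with
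probability $1/2$ each. Thus $p_1=p_2=1/2$, $I_0=\{1,2\}$ and $B=1/4$.
Also $R=M_2=s$, because $2t<s$. Hence
\[
\bp{U_2>\zeta+\Delta'+s}=\frac12>\frac14=B+\bp{R>s}.\qedhere
\]
\end{proof}

\begin{remark}
As $\bp{M_2>s}=0$, the example also refutes the weaker version
of~\eqref{Ehj}. As it works for every $D>t$, the condition in
Corollary~\ref{Cprinted}(1) is sharp for $k=2$, $n_1=n_2=1$, $t_1=t_2$.
The Banach space inequalities recovered from~\eqref{Ehj}
in~\cite[Section~2]{Kh} all have $z_0=z_1=0$, and are not affected.
\end{remark}

\end{document}
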